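\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ENR}{\mathrm{ENR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}

\title{Non-Stationarity Adaptation in Uninformed Markov Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit episodic Markov games in which the learner never sees what the opponent plays.
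\citet{liu2026a} proved that a parameter-free learner can attain empirical Nash-value regret
$\otil(\min\{\sqrt K+(CK)^{1/3},\sqrt{LK}\})$ in $K$ episodes, where $C$ measures the spread of
the opponent's policies and $L$ counts their changes. Their proof combines a tunable base
algorithm with a two-level restarting scheme.

We give a short proof that needs neither the tuning parameter nor the outer scheme. Each state
lowers its value estimate only when its cumulative Bellman error crosses a confidence threshold.
H\"older's inequality bounds these errors by the total overestimation, which is in turn bounded
by the errors, and solving the resulting inequality gives both rates. The bound is at least as
good as the original in every parameter and also holds against adaptive opponents. Separately, we
give a direct one-page proof for the original algorithm.
\end{abstract}

\section{Introduction}

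In a Markov game \citep{shapley1953}, rewards and transitions depend on the actions of both a
learner and an opponent. The game is \emph{uninformed} if the opponent's actions and policies are
hidden. \citet{tian2021} showed that competing with the best fixed policy then has a cost
exponential in the episode length $H$, while regret $\otil(K^{2/3})$ against the Nash value is
achievable.

\citet{liu2026a} introduced a more demanding measure, the empirical Nash-value regret $\ENR_K$.
Their main theorem gives an algorithm that knows neither the opponent's policy variance $C$ nor
its switch count $L$ and, against an oblivious opponent, satisfies with probability $1-\delta$
\begin{equation}\label{eq:target}
\ENR_K\le\otil\Big(H^2|\calS|+\min\Big\{\sqrt{H^3\iota|\calS|K}+(H^5\iota|\calS|KC)^{1/3},\
\sqrt{LH^3\iota|\calS|K}\Big\}\Big).
\end{equation}
Here $\calS$ is the state space, $\calA$ is the learner's action space, and
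$\iota=\Theta(H^2|\calA|\log(HK|\calA||\calS|/\delta))$.

Their argument has two layers. The first analyzes V-learning with epochs that grow by a factor
$1+\eta$, using summation by parts and two recursions over the steps. Since the right $\eta$
depends on the opponent, the second layer restarts this learner in blocks and sub-blocks, searching
for $\eta$ while testing for switches. We ask:
\begin{center}
\emph{Can both rates in \eqref{eq:target} be derived from a single update rule with nothing to tune?}
\end{center}

\paragraph{Contributions.} We show that they can.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:main} proves \eqref{eq:target} for a version of V-learning in which the
data decide when a value is updated. The proof consists of a concentration lemma, optimism, and
two inequalities that bound each other's right-hand sides. It involves no geometric epochs, no
$(1+\eta)^H$ recursion and no meta-algorithm. Apart from textbook tools, it uses only the
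standard regret bound for adversarial multi-armed bandits.
\item The result is slightly stronger than \eqref{eq:target}: $H^5$ becomes $H^4$, and the
opponent may be adaptive. For adaptive opponents, \citet{liu2026a} have $|\calS|^{3/4}$ in place
of $\sqrt{|\calS|}$.
\item The original theorem is stated for a particular algorithm. Appendix~\ref{app:original}
proves that statement too, with the same two improvements. It is not needed for
Theorem~\ref{thm:main}.
\end{itemize}

\paragraph{Related work.}
Running an adversarial bandit at each state on optimistic value estimates is the V-learning
method of \citet{bai2020} and \citet{jin2021}; the latter also study monotone estimates.
\citet{mao2022} restart the bandits in epochs. Our update rule has three further precedents.
Delayed Q-learning \citep{strehl2006} lowers an optimistic estimate only when a batch of samples
shows that it is clearly too high. Resetting a cumulative sum once it turns negative is the CUSUM
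test of \citet{page1954}. Restarting when optimistic predictions outrun the observed rewards is
done by \citet{wei2021} and \citet{liu2026a}, who test the whole learner, whereas we test each
state. What we add is this combination and its analysis in Lemmas~\ref{lem:cost}
and~\ref{lem:gap}.

Recently, \citet{liu2026b} obtained $\ENR_K=\otil(H^{3/2}|\calS|\sqrt{|\calA|K})$ against every
opponent, which has a better worst-case dependence on $K$ than \eqref{eq:target}. They run mirror
descent jointly over exponentially many value tables and their policies, and solve a minimax
problem in each episode. Their bound is linear in $|\calS|$ and so does not imply
\eqref{eq:target}: for a fixed opponent it is larger once $|\calS|\gg H^2$. They also show that
epoch V-learning with a fixed $\eta$ can suffer regret $\Omega(K^{2/3})$ against an opponent who
switches at most once. Thus the second layer of the original algorithm cannot simply be deleted.

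\section{Preliminaries}

At step $h\in[H]$ the game has finite sets $\calS_h$ of states, $\calA_h$ of learner actions and
$\calB_h$ of opponent actions. The reward $r_h(s,a,b)\in[0,1]$ and the transition
$P_h(\cdot\mid s,a,b)\in\Delta(\calS_{h+1})$ are unknown. The set $\calS_{H+1}$ is a single state,
at which all value functions vanish. Put $\calS=\bigcup_h\calS_h$, $\calA=\bigcup_h\calA_h$, and
\[
S=\max_h|\calS_h|\le|\calS|,\qquad A=\max_h|\calA_h|\le|\calA|.
\]

Before episode $k\in[K]$, the learner fixes a Markov policy $\mu^k$, and the opponent fixes a
Markov policy $\nu^k$ and an initial state $s_1^k$. All three may depend on the past. At step $h$
the actions $a_h^k\sim\mu_h^k(s_h^k)$ and $b_h^k\sim\nu_h^k(s_h^k)$ are drawn independently. The
learner sees $r_h^k=r_h(s_h^k,a_h^k,b_h^k)$ and the next state $s_{h+1}^k$, but not $b_h^k$ or
$\nu^k$. Let $V_1^{\mu,\nu}(s)$ be the expected total reward of $(\mu,\nu)$ from $s$, and write
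\[
\D_{\mu,\nu}[r_h+P_hf](s)=\E_{a\sim\mu,\ b\sim\nu,\ s'\sim P_h(\cdot\mid s,a,b)}
\big[r_h(s,a,b)+f(s')\big],
\]
where a policy in the subscript stands for its action distribution at $(h,s)$. The empirical Nash
values and the associated regret are
\[
V_h^*(s)=\max_{\mu\in\Delta(\calA_h)}\min_{k\in[K]}\D_{\mu,\nu^k}[r_h+P_hV_{h+1}^*](s),
\qquad
\ENR_K=\sum_{k=1}^K\big(V_1^*-V_1^{\mu^k,\nu^k}\big)(s_1^k).
\]

\paragraph{Non-stationarity measures.}
Let $\nu_h^*(s)$ minimize $\max_\mu\D_{\mu,\nu}[r_h+P_hV^*_{h+1}](s)$ over $\nu$ in the convex
hull of $\nu_h^1(s),\dots,\nu_h^K(s)$. By the minimax theorem,
\begin{equation}\label{eq:minimax}
V_h^*(s)=\max_\mu\D_{\mu,\nu^*}[r_h+P_hV^*_{h+1}](s).
\end{equation}
With $\TV$ the total variation distance, define
\[
C_h=\sum_{k=1}^K\TV\big(\nu_h^k(s_h^k),\nu_h^*(s_h^k)\big),\qquad C=\sum_{h=1}^HC_h,\qquad
L=1+\big|\{k<K:\nu^k\ne\nu^{k+1}\}\big|.
\]

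\paragraph{Other notation.}
An \emph{interval} is a set of consecutive episodes. For a sufficiently large absolute constant
$c$, set
\[
\iota=cH^2A\log(2HKSA/\delta)\ge H^2,\qquad \Lambda=\iota SK\log(eK).
\]

\section{Algorithm: CUSUM V-learning and Analysis}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{CUSUM V-learning}\label{alg:main}
\textbf{Input}: number of episodes $K$, confidence $\delta\in(0,1)$.\;
\textbf{Initialize}: for each $(h,s)$, set $V_h(s)\gets H-h+1$, $n_{h,s}\gets0$, $D_{h,s}\gets0$,
and start a bandit.\;
\For{episode $k=1,\dots,K$ and step $h=1,\dots,H$}{
At $s=s_h^k$, play the action drawn by the bandit of $(h,s)$. Observe $r_h^k$ and $s_{h+1}^k$.\;
Set $y_h^k\gets r_h^k+V_{h+1}(s_{h+1}^k)$ and give the reward $y_h^k/H$ to that bandit.\;
Set $n_{h,s}\gets n_{h,s}+1$ and $D_{h,s}\gets D_{h,s}+V_h(s)-y_h^k$.\;
\lIf{$D_{h,s}>2\sqrt{\iota n_{h,s}}$}{$V_h(s)\gets V_h(s)-\sqrt{\iota/n_{h,s}}$}
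\lIf{$D_{h,s}\notin[0,2\sqrt{\iota n_{h,s}}]$}{reset $n_{h,s}$ and $D_{h,s}$ to $0$ and restart the bandit}
}
\end{algorithm}

Write $V^k$ for the value table of Algorithm~\ref{alg:main} at the start of episode $k$, and
$V^{K+1}$ for the final table. The \emph{deficit} of a visit is its observed Bellman error
\[
d_h^k=V_h^k(s_h^k)-y_h^k,\qquad\text{where } y_h^k=r_h^k+V_{h+1}^k(s_{h+1}^k).
\]

\paragraph{Phases.}
The resets cut the episodes that visit $(h,s)$ into nonempty sets, called \emph{phases}. The last
phase may be unfinished. A phase $p$ with $n_p$ visits has \emph{width} $\beta_p=\sqrt{\iota/n_p}$
and \emph{cost} $c_p=n_p\beta_p=\sqrt{\iota n_p}$. Before each visit in $p$ the running sum
$D_{h,s}$ lies in $[0,2c_p]$, and a visit adds at most $H\le c_p$. Hence
\begin{equation}\label{eq:piece}
\text{any set of consecutive visits in a phase $p$ has total deficit at most }3c_p.
\end{equation}

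\paragraph{Value estimates.}
A phase is a \emph{drop} if it ends by lowering $V_h(s)$. Every other finished phase has negative
total deficit. If a drop $p$ lowers the value from $v$ to $v'=v-\beta_p$, then
$n_pv-\sum_{k\in p}y_h^k>2c_p$, that is,
\begin{equation}\label{eq:drop}
n_pv'>\sum_{k\in p}y_h^k+c_p.
\end{equation}
By induction, $V_h^k(s)$ is therefore non-increasing in $k$ and stays in $[0,H-h+1]$. In
particular $y_h^k/H\in[0,1]$.

\paragraph{Adversarial bandit subroutine.}
Suppose there are at most $A$ arms, with rewards in $[0,1]$ chosen by an adaptive adversary. When
tuned for $n$ rounds and confidence $\delta'$, Exp3.P \citep{auer2002} has regret at most
$5.15\sqrt{nA\log(A/\delta')}$ against the best arm with probability at least $1-\delta'$
\citep[Section~3.2]{bubeck2012}. We run it on horizons $1,2,4,\dots$ with
$\delta'=\delta/(6HSK^3)$. Padding the last horizon with zero rewards shows that, for each $n$,
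\begin{equation}\label{eq:bandit}
\text{with probability at least $1-n\delta'$, the regret after $n$ rounds is }
\order\big(\sqrt{nA\log(A/\delta')}\big).
\end{equation}
Any subroutine with this property can be used.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Against any opponent, oblivious or adaptive, Algorithm~\ref{alg:main} satisfies with probability
at least $1-\delta$
\[
\ENR_K\le\min\Big\{34\sqrt{H^3\Lambda}+9\,(H^4\Lambda C)^{1/3},\ \ 34\sqrt{LH^3\Lambda}\Big\}.
\]
\end{theorem}

Since $\Lambda\le\iota|\calS|K\log(eK)$, this implies \eqref{eq:target}.

\paragraph{High-level ideas.}
By optimism, the regret is controlled by the total cost $B$ of the drops. Let $G$ be the sum,
over visits, of the amount by which the current estimate will still fall. If there are many
drops, most of them occur while a long fall remains, which gives $B^3\lesssim KG$. Conversely, an
estimate can be too high only because of deficits at the same or later steps, or because the
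opponent deviates, which gives $G\lesssim B+C$. Together these yield
$B\lesssim\sqrt K+(CK)^{1/3}$. If the fall is measured only up to the next policy switch, the two
inequalities become $B^3\lesssim LKG$ and $G\lesssim B$, and so $B\lesssim\sqrt{LK}$.

\subsection{Construction of the Nice Event}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following statements all hold. Call this event $\calG$.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=*]
\item\label{g1} $\sum_{k=1}^K\big(V_1^{\mu^k,\nu^k}(s_1^k)-\sum_hr_h^k\big)\le\sqrt{\iota K}$.
\item\label{g2} For every step $h$, interval $I$, set $Y\subseteq\calS_h$ and function
$f:\calS_{h+1}\to[0,H-h]$,
\[
\sum_{k\in I:\,s_h^k\in Y}\Big(r_h^k+f(s_{h+1}^k)-\D_{\mu^k,\nu^k}[r_h+P_hf](s_h^k)\Big)
\le\sqrt{\iota S|I|}.
\]
\item\label{g3} For every phase $p$ of every pair $(h,s)$,
\[
\max_{\mu\in\Delta(\calA_h)}\sum_{k\in p}\D_{\mu,\nu^k}[r_h+P_hV_{h+1}^k](s)
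\le\sum_{k\in p}y_h^k+c_p.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each statement fails with probability at most $\delta/3$. For \ref{g1} this is the
Azuma--Hoeffding inequality. The sum in \ref{g2} is affine in $f$, so it suffices to consider $f$
with values in $\{0,H-h\}$. This leaves at most $HK^24^S$ choices of $(h,I,Y,f)$. By
Azuma--Hoeffding each fails with probability at most $\exp(-\iota S/(2H^2))$, which suffices
when $c$ is large.

For \ref{g3}, we may generate a visit to $(h,s)$ by first drawing $b_h^k$ and a successor
$s'_a\sim P_h(\cdot\mid s,a,b_h^k)$ for every $a$, and only then drawing $a_h^k$. The bandit thus
faces an adaptive adversary with rewards $x^k(a)/H$, where
$x^k(a)=r_h(s,a,b_h^k)+V_{h+1}^k(s'_a)$. We have $x^k(a_h^k)=y_h^k$, and $x^k(a)$ has conditional
mean $\D_{a,\nu^k}[r_h+P_hV^k_{h+1}](s)$. Fix $(h,s)$ and $j,n\le K$, and take the first $n$ rounds
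of the $j$-th phase, padded with zero rewards if there are fewer. Apply \eqref{eq:bandit}, and
apply Azuma--Hoeffding to each arm. Except with probability $2K\delta'$, the total conditional
mean of every arm exceeds $\sum y_h^k$ by at most $\order(H\sqrt{nA\log(A/\delta')})$, which is
at most $\sqrt{\iota n}$ when $c$ is large. Finish with a union bound over the at most $HSK^2$
choices of $(h,s,j,n)$.
\end{proof}

The rest of the proof is deterministic and assumes $\calG$.

\subsection{Supporting Lemmas}

\begin{lemma}[Optimism]\label{lem:optimism}
The value $v'$ set by a drop $p$ of $(h,s)$ satisfies
\begin{equation}\label{eq:certificate}
v'\ge\max_\mu\min_{k\in p}\D_{\mu,\nu^k}[r_h+P_hV_{h+1}^k](s).
\end{equation}
Consequently, $V^k\ge V^*$ for all $k\le K+1$.
\end{lemma}

\begin{proof}
Combine \eqref{eq:drop} with \ref{g3} to get \eqref{eq:certificate}. Initially $V^1\ge V^*$. If
all earlier tables dominate $V^*$, then the right side of \eqref{eq:certificate} is at least
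$V_h^*(s)$, so each drop preserves the inequality.
\end{proof}

Now partition $[K]$ into $m$ intervals and put $X=m\Lambda$. A phase is \emph{inner} if it
finishes in the interval of its first visit. All other phases, including unfinished ones, are
\emph{crossing}. Let $B_h$ be the total cost of the inner drops and crossing phases at step $h$.
The remaining phases have negative total deficit, so \eqref{eq:piece} gives
\begin{equation}\label{eq:deficit}
\sum_{k=1}^Kd_h^k\le3B_h.
\end{equation}
Let $W^k=V^{k'+1}$, where $k'$ is the last episode of the interval containing $k$. Define the
\emph{gap} of a visit and the total gap at step $h$ by
\[
g_h^k=(V_h^k-W_h^k)(s_h^k)\ge0,\qquad G_h=\sum_{k=1}^Kg_h^k.
\]

\begin{lemma}[Gaps bound costs]\label{lem:cost}
For every partition and every $h$, we have $B_h\le\sqrt X+(XG_h)^{1/3}$.
\end{lemma}

\begin{proof}
A crossing phase is still running after the last episode of some interval, so each state has at
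most $m$ of them. By Cauchy--Schwarz they cost at most $\sqrt{\iota mSK}\le\sqrt X$ in total.

During an inner drop $p$ the gap is a constant $g_p$, with $H/\sqrt K\le\beta_p\le g_p\le H$. If
$q$ is the next inner drop of the same state in the same interval, then $g_q=g_p-\beta_p$, so
$\beta_p/g_p\le\log(g_p/g_q)$. For the last one, $\beta_p/g_p\le1$. By telescoping, the ratios
$\beta_p/g_p$ sum to at most $\log(eK)$ for each state and interval. Since
$c_p^3=\iota\cdot n_p\cdot n_pg_p\cdot(\beta_p/g_p)$, H\"older's inequality over the inner drops at
step $h$ gives
\[
\sum_pc_p\le\Big(\iota\cdot\sum_pn_p\cdot\sum_pn_pg_p\cdot\sum_p\frac{\beta_p}{g_p}\Big)^{1/3}
\le\big(\iota\cdot K\cdot G_h\cdot mS\log(eK)\big)^{1/3}=(XG_h)^{1/3}.\qedhere
\]
\end{proof}

For the reverse direction, given a value table $f$, let
$u_h^k(f)=r_h^k+f_{h+1}(s_{h+1}^k)-f_h(s_h^k)$. The definitions give the identity
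\begin{equation}\label{eq:identity}
(V_h^k-f_h)(s_h^k)=d_h^k+u_h^k(f)+(V_{h+1}^k-f_{h+1})(s_{h+1}^k).
\end{equation}
Replacing $\nu^*$ by $\nu^k$ in \eqref{eq:minimax} changes the expectation by at most $H$ times
their total variation distance at $(h,s)$. Hence \ref{g2} yields, for every interval $I$,
\begin{equation}\label{eq:variance}
\sum_{k\in I}u_h^k(V^*)\le\sqrt{\iota S|I|}+HC_h.
\end{equation}

\begin{lemma}[Costs bound gaps]\label{lem:gap}
Consider either (a) the partition with $m=1$, and $\bar C=C$; or (b) the partition into the $m=L$
maximal intervals on which $\nu^k$ is constant, and $\bar C=0$. Let $B=\max_hB_h$. Then
$G_h\le H(6B+\sqrt X+\bar C)$ for every $h$.
\end{lemma}

\begin{proof}
(a) By optimism $W^k\ge V^*$. Unrolling \eqref{eq:identity} and using \eqref{eq:deficit} and
\eqref{eq:variance},
\[
G_h\le\sum_k(V_h^k-V_h^*)(s_h^k)=\sum_{j=h}^H\sum_k\big(d_j^k+u_j^k(V^*)\big)\le H(3B+\sqrt X+C).
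\]

(b) Fix $h$ and an interval $I$ of the partition, and write $\nu$ and $W$ for the common values of
$\nu^k$ and $W^k$ on $I$. Let $Y\subseteq\calS_h$ be the set of states with an inner drop in $I$.

Suppose $s\notin Y$. Its gaps in $I$ vanish unless a crossing drop $p$ of $s$ finishes in $I$. In
that case they equal $\beta_p$ on $p\cap I$ and vanish afterwards, so they sum to at most $c_p$.

Suppose $s\in Y$. Then $W_h(s)$ is the value set by its last inner drop in $I$. Since $V^k\ge W$
on $I$, inequality \eqref{eq:certificate} gives
$W_h(s)\ge\max_\mu\D_{\mu,\nu}[r_h+P_hW_{h+1}](s)$. So \ref{g2} bounds the sum of $u_h^k(W)$ over
the visits to $Y$ in $I$, and \eqref{eq:identity} with $f=W$ gives
\[
\sum_{k\in I:\,s_h^k\in Y}g_h^k\le\sum_{k\in I:\,s_h^k\in Y}d_h^k+\sqrt{\iota S|I|}
+\sum_{k\in I}g_{h+1}^k.
\]
By \eqref{eq:piece}, each inner drop or crossing phase $p$ contributes at most $3c_p$ to the sum
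of deficits, and the other phases contribute at most zero. A crossing phase appearing in this sum
precedes or follows an inner drop in $I$, so its first or last visit lies in $I$.

Now add up over all states and intervals. Each phase counted in $B_h$ is charged at most $3c_p$
in each of at most two intervals, and $\sum_I\sqrt{\iota S|I|}\le\sqrt{\iota SLK}\le\sqrt X$. Thus
$G_h\le6B_h+\sqrt X+G_{h+1}$. The claim follows since $G_{H+1}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take either case of Lemma~\ref{lem:gap}. Together with Lemma~\ref{lem:cost}, it gives
\[
B\le\sqrt X+\big(HX(6B+\sqrt X+\bar C)\big)^{1/3}.
\]
If $B>2\sqrt X$, then $(B/2)^3\le HX(7B+\bar C)$, so $B^2\le112HX$ or $B^3\le16HX\bar C$. In all
cases, $B\le11\sqrt{HX}+3(HX\bar C)^{1/3}$. By optimism, \ref{g1} and \eqref{eq:deficit},
\begin{align*}
\ENR_K&\le\sqrt{\iota K}+\sum_k\Big(V_1^k(s_1^k)-\sum_hr_h^k\Big)
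=\sqrt{\iota K}+\sum_{h,k}d_h^k\\
&\le\sqrt X+3HB\le34\sqrt{H^3X}+9(H^4X\bar C)^{1/3}.
\end{align*}
The two cases are $(X,\bar C)=(\Lambda,C)$ and $(X,\bar C)=(L\Lambda,0)$, and both hold on
$\calG$.\qed

\section{Conclusion and Open Problems}

A threshold test at each state is enough to adapt to both the variance and the switches of the
opponent's policy. The two rates come from analyzing the same run with two partitions of the
episodes. Two questions are left open.
\begin{itemize}[leftmargin=*]
\item \textbf{Is $\otil(\mathrm{poly}(H)\sqrt{SAK})$ possible against every opponent?}
Theorem~\ref{thm:main} gives this rate when $C=\order(\sqrt K)$ or $L$ is logarithmic, but only
$K^{2/3}$ in the worst case. The bound of \citet{liu2026b} covers all opponents but is linear in
the number of states.
\item \textbf{Can a local update rule reach $\sqrt K$ in the worst case?}
Algorithm~\ref{alg:main} keeps one bandit and three numbers per state. A comparably light
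algorithm with $\sqrt K$ regret would settle the computational question of \citet{liu2026b}.
\end{itemize}

\appendix

\section{Regret Bound of the Original Algorithm}\label{app:original}

We recall Adaptive Epoch V-learning \citep[Algorithm~2]{liu2026a}. A \emph{run} with parameter
$\eta$ starts from scratch and cuts the visits to each $(h,s)$ into epochs of lengths
$N_\tau=\lceil(1+\eta)N_{\tau-1}\rceil$, where $N_0=1$. In epoch $\tau$ it feeds $y_h^k/H$ to a
fresh bandit satisfying \eqref{eq:bandit} and uses $V_h^k(s)=v_{\tau-1}$, where $v_0=H-h+1$ and
\[
v_\tau=\min\Big\{v_0,\ \frac1{N_\tau}\sum_{k\in\text{epoch }\tau}y_h^k+\sqrt{\iota/N_\tau}\Big\}.
\]
Block $j=1,2,\dots$ consists of $4^j$ \emph{ordinary} runs with $\eta=1/H$, followed by one
\emph{closing} run with $\eta=\max\{4^{-j}/H,|\calS|/K\}$. For a run that has played the episodes
$I$, let
\[
\Phi=\sum_{k\in I}\Big(V_1^k(s_1^k)-\sum_hr_h^k\Big)+\sqrt{\iota|I|},\qquad
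R(t,\eta)=H\sqrt{\iota|\calS|t\log(K)/\eta}.
\]
An ordinary run is stopped once $\Phi>3c_0R(|I|,\eta)$, and a closing run once
$\Phi>4c_0R(K,\eta)$. Here $c_0$ is a sufficiently large absolute constant; any $c_0\ge10$ works
below.

\begin{theorem}\label{thm:original}
Against any opponent, Adaptive Epoch V-learning satisfies with probability at least $1-\delta$
\[
\ENR_K\le\otil\Big(\min\Big\{\sqrt{H^3\iota|\calS|K}+(H^4\iota|\calS|KC)^{1/3},\
\sqrt{LH^3\iota|\calS|K}\Big\}\Big).
\]
\end{theorem}

The proof keeps the counting of runs and one of the two recursions of \citet{liu2026a};
recursions of this kind go back to \citet{jin2018}. The cancellation in \eqref{eq:cancel}
replaces their other recursion and their summation by parts.

\begin{proof}
If $K<3H|\calS|$, then $\ENR_K\le HK$ suffices. Otherwise $\log K\ge1$, and $\eta\le1/H$ in every
run. Lemma~\ref{lem:event} holds, by the same proof, with epochs in place of phases. Assume
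$\calG$, so that \eqref{eq:variance} holds as well.

\textbf{Bounding one run.}
Let $I$ be the episodes of a run and $R=R(|I|,\eta)$. Take $f=V^*$ and $\bar C_h=C_h$.
Alternatively, if the opponent plays a single policy $\nu$ on $I$, take $\bar C_h=0$ and
$f_h(s)=\max_\mu\D_{\mu,\nu}[r_h+P_hf_{h+1}](s)$. By \eqref{eq:variance} or \ref{g2}, respectively,
\[
U_h:=\sum_{k\in I}u_h^k(f)\le\sqrt{\iota S|I|}+H\bar C_h.
\]
For an unfinished epoch, let $N_\tau$ be its actual length and define $v_\tau$ by the same formula.
By \ref{g3} and backward induction on $h$, every $v_\tau$ of $(h,s)$ is at least $f_h(s)$.

A visited pair $(h,s)$ has $M\le3\log(K)/\eta$ nonempty epochs, since $(1+\eta)^{M-1}\le K$. Using
$N_\tau\le(1+\eta)N_{\tau-1}+1$ and $H\le\sqrt\iota$,
\begin{align*}
\sum_{\tau=1}^MN_\tau\big(v_{\tau-1}-f_h(s)\big)
&\le(1+\eta)\sum_{\tau=1}^MN_\tau\big(v_\tau-f_h(s)\big)+3MH\\
&\le(1+\eta)\sum_{k\in I:\,s_h^k=s}\big(y_h^k-f_h(s)\big)+5\sum_{\tau=1}^M\sqrt{\iota N_\tau}.
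\end{align*}
Let $\Gamma_h=\sum_{k\in I}(V_h^k-f_h)(s_h^k)$. Summing over $s$ and applying Cauchy--Schwarz gives
$\Gamma_h\le(1+\eta)(\Gamma_{h+1}+U_h)+9R/H$. As $(1+\eta)^H\le e$, this unrolls to
$\Gamma_1\le\sum_h(1+\eta)^hU_h+25R$. On the other hand,
$\Phi=\Gamma_1-\sum_hU_h+\sqrt{\iota|I|}$ by telescoping. Since $0\le(1+\eta)^h-1\le2\eta H$,
\begin{equation}\label{eq:cancel}
\Phi\le\sum_h\big((1+\eta)^h-1\big)U_h+26R\le2\eta H^2\sum_h\bar C_h+28R.
\end{equation}

\textbf{Putting the runs together.}
Let $Z$ be the number of nonempty runs and $R_0=R(K,1/H)$. By optimism and \ref{g1}, $\ENR_K$ is
at most the sum of the final values of $\Phi$. One episode raises $\Phi$ by at most
$H+\sqrt\iota$, so each final value is at most twice its threshold. The ordinary runs therefore
contribute $\order(\sqrt ZR_0)$ by Cauchy--Schwarz. The closing run of block $j$ contributes
$\order(2^jR_0)$ and occurs only if $4^j\le Z$. Hence $\ENR_K=\order(\sqrt ZR_0)$.

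By \eqref{eq:cancel}, a run on which the opponent's policy is constant is not stopped. So
$Z\le L$, which proves the second bound. If the closing run of block $j$ is stopped, then
\eqref{eq:cancel} with $f=V^*$ gives $\eta H^2C>R(K,\eta)$. Using $C\le HK$, $\iota\ge H^2$ and
$K\ge H|\calS|$, we get
\[
\eta^3>\frac{\iota|\calS|K}{H^2C^2}\ge\Big(\frac{|\calS|}K\Big)^3.
\]
Thus $\eta=4^{-j}/H$, and the first inequality reads $2^j<(C^2/(H\iota|\calS|K))^{1/6}$. This
holds for every block but the last, so $\sqrt Z=\order\big(1+(C^2/(H\iota|\calS|K))^{1/6}\big)$.
Multiplying by $R_0$ proves the first bound.
\end{proof}

\end{document}
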